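\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Las}{Las}

\title{A kernel-free Lasso representation for the partially linear support vector machine in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the support vector machine with an $\ell_1$ penalty on a high dimensional linear part and a kernel penalty on a nonlinear part. Xia, Hou and Lv bounded the error of the linear part by $\sqrt{s\log p/n}$ plus the nonparametric rate, and asked whether the second term can be removed. Under regularity conditions at the margin, we remove it for every bounded kernel, without changing the estimator or the order of its tuning parameters. When $s^2\log p=o(n)$, we show further that the linear part solves a quadratic Lasso problem that does not involve the kernel, up to a lower order perturbation of its input. This gives sparsity, sign consistency and root-$n$ asymptotic normality. For Sobolev kernels of order at least the dimension, undersmoothing gives the representation with no smoothness condition on the dependence between the two groups of covariates.
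\end{abstract}

\section{Introduction}

The support vector machine (SVM) of Vapnik (1995) constructs a classifier by minimizing a penalized hinge loss; see Steinwart and Christmann (2008) for its theory. Let $O_i=(Y_i,X_i)$, $i\le n$, be independent copies of $O=(Y,X)$, with $Y\in\{-1,1\}$. The empirical and population risks are
\[
\RR_n(f)=\frac1n\sum_{i=1}^n(1-Y_if(X_i))_+,\qquad \RR(f)=\E(1-Yf(X))_+ .
\]

In the partially linear SVM, $X=(Z,T)$ with $Z\in\mathbb R^p$, and $f$ ranges over
$\mathcal F=\{\beta'Z+g(T):\beta\in\mathbb R^p,\ g\in\HK\}$,
where $\HK$ is a reproducing kernel Hilbert space. The estimator $\hat f=\hat\beta'Z+\hat g(T)$ solves
\begin{equation}\label{est}
\min_{f=\beta'Z+g\in\mathcal F}\big\{\RR_n(f)+\lambda_n\|\beta\|_1+\mu_n\|g\|_K^2\big\}.
\end{equation}
The target $f^*=\beta^{*\prime}Z+g^*(T)$ minimizes $\RR$ over $\mathcal F$ and need not be the Bayes rule. The support $S$ of $\beta^*$ has at most $s$ elements, where $1\le s\le p$.

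Xia, Hou and Lv (2020) analyzed \eqref{est} under a Bernstein condition with exponent $\zeta\ge2$. In the most favorable case $\zeta=2$, their main theorem states that
\begin{equation}\label{old}
\|\hat\beta-\beta^*\|_2=O\big(\gamma_n+\sqrt{s\log p/n}\big),\qquad
\RR(\hat f)-\RR(f^*)=O\big(\gamma_n^2+s\log p/n\big),
\end{equation}
for $\lambda_n\simeq\sqrt{\log p/n}$ and $\mu_n\simeq\gamma_n^2$. Here $\gamma_n$ is the nonparametric rate of the kernel, which can be nearly as slow as $n^{-1/4}$. They left open whether, under additional conditions, the rate of $\hat\beta$ can be freed from $\gamma_n$.

For the linear SVM, Koo et al.\ (2008) gave a Bahadur representation in fixed dimension, and Peng et al.\ (2016) and Dedieu (2019) gave sparse rates. For partially linear least squares, M\"uller and van de Geer (2015) obtained the oracle rate under an entropy condition, smoothness of $\E[Z|T]$, and $s\lambda_n\lesssim1$. The closest result for the hinge loss is due to Zhang, Zhao and Lian (2022). They obtained the oracle rate for the linear part of a functional partially linear SVM, using source and capacity conditions and an ``approximate convexity'' assumption. For partially linear quantile regression, Wang et al.\ (2022) gave a separate rate for the linear part. Zhou et al.\ (2022) proved asymptotic normality in a functional quantile model under a strengthened capacity condition.

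We use neither a capacity condition nor approximate convexity, and we identify $\hat\beta$ to first order instead of only bounding its error. Theorem \ref{main} represents $\hat\beta$ as an ordinary quadratic Lasso. It removes $\gamma_n$ from the first bound in \eqref{old} for every bounded kernel, and it yields variable selection and a limit distribution. Theorem \ref{sob} dispenses with the usual smoothness condition on the regression of $Z$ on $T$ for Sobolev kernels. Both theorems concern \eqref{est} itself, with no sample splitting, smoothing or debiasing.

The difficulty is that the hinge score is an indicator of the fitted function. The contraction inequality does not apply to it, and entropy bounds for indicators are too large for rough kernels. We use instead that, for fixed $\beta$, the observations are independent given the side of the fitted margin on which each one lies. This structure is related to the exact distribution of regression quantiles in Koenker and Bassett (1978). It allows us to replace the indicator by a Lipschitz function that has almost the same mean on each side.

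Section 2 gives the assumptions and results, Section 3 the proofs, and Section 4 some remaining questions.

\medskip\noindent{\bf Notations.}
For a vector $z$, $\|z\|_0$ counts its nonzero entries and $\|z\|_{(s)}=\max_{|I|\le s}\|z_I\|_2$. For a function, $\|\cdot\|_2$ is the population $L_2$ norm. The empirical and population measures are $P_n$ and $P$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the constant $L$ below, and may change between lines.

\section{Conditions and Main Theorems}

Let $K$ be bounded and measurable, with $\HK$ separable. Define the operator $\Sigma$ on $\HK$ by $\langle h,\Sigma h\rangle_K=\|h\|_2^2$. Its eigenvalues $\tau_\ell$ sum to $\E K(T,T)$, which we take to be positive. Put
\[
\mathcal Q_n(r)=\Big(\frac1n\sum_\ell\min\{r^2,\tau_\ell\}\Big)^{1/2},\qquad
\mathcal N(\mu)=\sum_\ell\frac{\tau_\ell}{\tau_\ell+\mu}.
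\]
As in Xia et al.\ (2020), $\nu_n$ is the least $r>0$ with $40r^2\ge\mathcal Q_n(r)$, and $\gamma_n=\max\{\nu_n,\sqrt{\log p/n}\}$. Fix $L\ge1$. The kernel and the distribution may vary with $n$.

\medskip\noindent{\bf Assumption A.}
$\|Z\|_\infty\le L$, $\E[ZZ']\preceq LI$, $\sup_tK(t,t)\le L^2$ and $\|g^*\|_K\le L$.

\medskip
These are the boundedness conditions behind \eqref{old}. Since $\mathcal Q_n\le L/\sqrt n$ and $\mathcal N(r^2)\le n\mathcal Q_n(r)^2/r^2$, we have
\begin{equation}\label{nu}
\nu_n^2\le L/\sqrt n,\qquad \mathcal N(\mu)\le1600\,n\mu\quad\text{for }\mu\ge\nu_n^2 .
\end{equation}

Xia et al.\ also assume $\RR(f)-\RR(f^*)\ge C_1\|f-f^*\|_2^\zeta$ on all of $\mathcal F$. The left side is at most $\|f-f^*\|_2$, so this condition can hold only locally; see also Chinot et al.\ (2020). We replace it by a condition on the margin $\{U=0\}$, where $U=Y-f^*(X)$. Write $\bar Z=(Z',1)'$ and
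\[
D(\theta)=\one\{U<\theta'\bar Z\}-\one\{U<0\},\qquad\theta\in\mathbb R^{p+1}.
\]

\noindent{\bf Assumption B.}
There is a symmetric matrix $J=J(Y,T)$ with $0\preceq J\preceq LI$ and last diagonal entry $q_0(Y,T)\ge1/L$ such that, almost surely, for all $\theta$ and all unit vectors $v\in\mathbb R^{p+1}$,
\[
\big|\E[v'\bar Z\,D(\theta)\mid Y,T]-v'J\theta\big|\le L\|\theta\|_2^2,\qquad
\E[(v'\bar Z)^2|D(\theta)|\mid Y,T]\le L\|\theta\|_2 .
\]

The matrix $J$ is the Hessian of the conditional hinge risk, and $q_0$ is the conditional density of $U$ at zero. Suppose, for example, that $|\beta_1^*|$ is bounded below, that the density of $U$ given $(Z_2,\dots,Z_p,Y,T)$ is bounded and Lipschitz at zero, and that $\E[|v'\bar Z|^3|Y,T]$ is bounded. Then both inequalities follow by integrating over $Z_1$ first.

Now write
\[
\E[J\mid T=t]=\begin{pmatrix}A(t)&b(t)\\ b(t)'&q(t)\end{pmatrix},\qquad
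m(t)=\frac{b(t)}{q(t)},\qquad \Omega=\E[A(T)-m(T)b(T)'].
\]
Thus $m(t)$ is the mean of $Z$ on the margin given $T=t$. Note that $\|m(t)\|_2\le L^2$ and $\Omega\preceq LI$.

\medskip\noindent{\bf Assumption C.} $\Omega\succeq L^{-1}I$.

\medskip\noindent{\bf Assumption D.} For every $j$, $m_j\in\HK$ and $\|m_j\|_K\le L$.

\medskip
These are the margin versions of Conditions 2.3 and 2.6 of M\"uller and van de Geer (2015). The four assumptions can be met for any bounded kernel and any $g^*$. Let $Y,Z_2,\dots,Z_p$ be symmetric random signs, let $U$ be uniform on $[-2,2]$, and let all these variables and $T$ be independent. For $\beta_1^*=1$ and $\|\beta^*\|_1\le2$, set $Z_1=Y-U-\sum_{j\ge2}\beta_j^*Z_j-g^*(T)$. Since $\E|U|=1$, the score $(Y+\sgn U)/2$ is orthogonal to $\mathcal F$, so $f^*$ is the minimizer. Here $m=(-g^*,0,\dots,0)'$ and $4\delta'\Omega\delta=\delta_1^2+\sum_{j\ge2}(\delta_j-\beta_j^*\delta_1)^2$.

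We next define the Lasso that represents $\hat\beta$. Let $\psi^*=(1+Y)/2-\one\{U<0\}$, which equals $Y\one\{Yf^*(X)<1\}$ almost surely. Put
\begin{gather*}
\xi_n=\frac1n\sum_{i=1}^n\psi_i^*\big(Z_i-m(T_i)\big),\qquad \beta^\circ=\Las(\xi_n),\\
\Las(z)=\arg\min_\beta\Big\{\tfrac12(\beta-\beta^*)'\Omega(\beta-\beta^*)-z'(\beta-\beta^*)+\lambda_n\|\beta\|_1\Big\}.
\end{gather*}
Given the target $f^*$, none of these objects involves $K$ or $\mu_n$. Finally, let
\[
r_n^2=\mu_n+\frac{\mathcal N(\mu_n)}n+s\lambda_n^2+\frac{s\log(np)}n,\qquad
\eta_n=r_n^2+\sqrt{\frac{r_n\log(np)}n}.
\]

\begin{thm}\label{main}
Let Assumptions A--D hold. There are constants $c,C$ with the following property. Suppose that $1\le x\le\log(np)$ and
\begin{equation}\label{tune}
\lambda_n\ge C\sqrt{\frac{\log(ep/s)+x}n},\qquad
\mu_n\ge\max\Big\{\nu_n^2,\frac xn\Big\},\qquad \eta_n\le c\lambda_n .
\end{equation}
Then, with probability at least $1-3e^{-x}$, every solution of \eqref{est} satisfies
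\begin{equation}\label{rep}
\hat\beta=\Las(\xi_n+\Delta_n)\quad\text{for some $\Delta_n$ with}\quad\|\Delta_n\|_{(s)}\le C\sqrt s\,\eta_n .
\end{equation}
On the same event,
\begin{gather}
\|\hat\beta-\beta^*\|_2\le3L\sqrt s\,\lambda_n,\qquad
\|\hat\beta-\beta^\circ\|_2\le C\sqrt s\,\eta_n,\qquad\|\hat\beta\|_0\le Cs,\label{rates}\\
\RR(\hat f)-\RR(f^*)\le Cr_n^2,\qquad\|\hat g-g^*\|_2^2\le Cr_n^3/\sqrt{\mu_n}.\label{risk}
\end{gather}
\end{thm}

The kernel enters the remainder through the square of its rate, which by \eqref{nu} is always $O(n^{-1/2})$. The last bound in \eqref{risk} is $O(\mu_n)$ whenever $\mu_n$ dominates $r_n^2$. With the tuning used for \eqref{old}, we obtain the following answer to the question of Xia et al.

\begin{cor}\label{c1}
Let Assumptions A--D hold, with $p\ge n$ and $s\log p/n\to0$. Take $\lambda_n=C_\lambda\sqrt{\log p/n}$ and $\mu_n=C_\mu\gamma_n^2$, where $C_\lambda$ is a large constant and $C_\mu\ge1$ is a constant. For large $n$, with probability at least $1-3/p$,
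\[
\|\hat\beta-\beta^*\|_2=O\big(\sqrt{s\log p/n}\big),\qquad
\RR(\hat f)-\RR(f^*)=O\big(\gamma_n^2+s\log p/n\big),
\]
with constants depending on $L,C_\lambda,C_\mu$. If also $s^2\log p/n\to0$, then $\|\hat\beta-\beta^\circ\|_2=o(\sqrt{s\log p/n})$ on this event.
\end{cor}

For instance, if $\tau_\ell\simeq\ell^{-2\alpha}$ with any $\alpha>1/2$, the term $n^{-\alpha/(2\alpha+1)}$ disappears from the bound on $\hat\beta$. The representation also gives conclusions that a rate cannot give. The next one uses the irrepresentable condition of Zhao and Yu (2006).

\begin{cor}\label{c2}
In Theorem \ref{main}, let $x\to\infty$, $|S|=s$, $\lambda_n\ge C\sqrt{\log(np)/n}$ with $C$ large, and $\sqrt s\,\eta_n=o(\lambda_n)$. Suppose that
\[
\|\Omega_{S^cS}\Omega_{SS}^{-1}\sgn\beta_S^*\|_\infty\le1-1/L,\qquad
\min_{j\in S}|\beta_j^*|>3L\sqrt s\,\lambda_n .
\]
Then $\PP(\sgn\hat\beta=\sgn\beta^*)\to1$. If moreover $s$ is fixed, $\sqrt n\,\eta_n\to0$, and the covariance matrix of $\psi^*\Omega_{SS}^{-1}(Z-m(T))_S$ converges to $\Gamma$, then
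\[
\sqrt n\big(\hat\beta_S-\beta_S^*+\lambda_n\Omega_{SS}^{-1}\sgn\beta_S^*\big)\ \xrightarrow{d}\ N(0,\Gamma).
\]
\end{cor}

The condition $\sqrt n\,\eta_n\to0$ excludes no kernel. For fixed $K$ and a fixed law of $T$, dominated convergence gives $40\sqrt n\,\nu_n^2=(\sum_\ell\min\{\nu_n^2,\tau_\ell\})^{1/2}\to0$. So the condition holds for the tuning of Corollary \ref{c1} when $s$ is fixed and $p$ grows polynomially.

Our second theorem allows $m$ to be merely measurable. Define
\[
m_{\mu,j}=\arg\min_{u\in\HK}\big\{\E[q(T)(m_j(T)-u(T))^2]+2\mu_n\|u\|_K^2\big\},\qquad
\Omega_\mu=\E[A(T)-m_\mu(T)b(T)'].
\]

\begin{thm}\label{sob}
Let $T$ have a density between $1/L$ and $L$ on $[0,1]^d$. Let $\HK$ be the Sobolev space of integer order $\kappa>d/2$, with $\|h\|_K^2=\sum_{|\gamma|\le\kappa}\int(\partial^\gamma h)^2$. Under Assumptions A--C alone, Theorem \ref{main} holds with constants depending on $L,\kappa,d$ after these changes:
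\begin{itemize}
\item[(i)] $(m,\Omega)$ is replaced by $(m_\mu,\Omega_\mu)$ in $\xi_n$ and $\Las$;
\item[(ii)] $\eta_n$ is replaced by $\eta_n+\sqrt{\mu_n}$;
\item[(iii)] the second condition in \eqref{tune} is replaced by $r_n^2\le c\mu_n^{d/(2\kappa)}$.
\end{itemize}
\end{thm}

\begin{cor}\label{c3}
In the setting of Theorem \ref{sob}, let $\kappa\ge d$, $\lambda_n=C_\lambda\sqrt{\log(np)/n}$ with $C_\lambda$ a large constant, and $s\lambda_n\to0$. Choose $n^{-1/2}+s\lambda_n^2\ll\sqrt{\mu_n}\ll\lambda_n$. For large $n$, with probability at least $1-3/(np)$,
\[
\|\hat\beta-\beta^*\|_2\le3L\sqrt s\,\lambda_n,\qquad\|\hat\beta-\beta^\circ\|_2=o(\sqrt s\,\lambda_n).
\]
\end{cor}

\section{Proofs}

We first reduce Theorem \ref{main} to a linearization of the profile score, and then prove the linearization. We drop the subscript from $\lambda_n,\mu_n,r_n,\eta_n$. Since $r^2\le\eta\le c\lambda\le cr$ under \eqref{tune}, we may assume that $r$ is below any given constant.

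\subsection{Proof for Theorem 1}

Set $k=\lceil38L^4s\rceil$ and $\mathcal U=\{\delta:\|\delta\|_0\le k,\ \|\delta\|_2\le3L\sqrt s\lambda\}$. We need a standard property of the Lasso (compare Bickel et al., 2009):
\begin{equation}\label{las}
\|z\|_{(s)}\le\sqrt s\lambda/2\quad\Longrightarrow\quad\Las(z)-\beta^*\in\mathcal U .
\end{equation}
To check it, write the optimality condition for $\delta=\Las(z)-\beta^*$ as $\Omega\delta=z-\lambda\omega$, with $\omega\in\partial\|\beta^*+\delta\|_1$. Let $I$ consist of $S$ and the indices of the $s$ largest $|z_j|$. For $j\notin I$ we have $|z_j|\le\lambda/2$, so $(z_j-\lambda\omega_j)\delta_j\le0$. Hence
\[
L^{-1}\|\delta\|_2^2\le\delta'\Omega\delta\le\|z_I-\lambda\omega_I\|_2\|\delta\|_2\le3\sqrt s\lambda\|\delta\|_2 .
\]
If $j\notin I$ and $\delta_j\ne0$, then $|(\Omega\delta)_j|\ge\lambda/2$. There are at most $4\|\Omega\delta\|_2^2/\lambda^2\le36L^4s$ such indices, and \eqref{las} follows.

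If both $z$ and $\tilde z$ satisfy the premise of \eqref{las}, then $v=\Las(z)-\Las(\tilde z)$ is $2k$-sparse. Monotonicity of the subdifferential gives $v'\Omega v\le(z-\tilde z)'v$, so
\begin{equation}\label{lip}
\|\Las(z)-\Las(\tilde z)\|_2\le C\|z-\tilde z\|_{(s)}.
\end{equation}

Each coordinate of $\xi_n$ is an average of bounded variables, centered by \eqref{foc} below. Thus $\E\exp(cn\xi_{n,j}^2)\le2$. As in Bellec et al.\ (2018), Jensen's inequality gives $\E\exp(cn\|\xi_n\|_{(s)}^2/s)\le2p/s$. By Markov's inequality, with probability at least $1-e^{-x}$,
\begin{equation}\label{xi}
\|\xi_n\|_{(s)}\le\sqrt s\lambda/4 .
\end{equation}

Write $f_{\delta,h}=f^*+\delta'Z+h(T)$ and define the profile objective
\begin{equation}\label{prof}
G(\delta)=\min_{h\in\HK}\big\{\RR_n(f_{\delta,h})+\mu\|g^*+h\|_K^2\big\}.
\end{equation}
Let $h_\delta$ be the unique minimizer. The function $G$ is convex and $L$-Lipschitz for $\|\cdot\|_1$. The vector $\hat\delta=\hat\beta-\beta^*$ minimizes $G(\delta)+\lambda\|\beta^*+\delta\|_1$, and $\hat g=g^*+h_{\hat\delta}$. Let $\mathcal U^+$ be the open $\ell_1$-neighborhood of $\mathcal U$ of radius $n^{-2}$.

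\begin{lem}\label{lin}
With probability at least $1-2e^{-x}$,
\begin{equation}\label{linear}
\|\xi-\xi_n+\Omega\delta\|_{(s)}\le C\sqrt s\,\eta
\qquad\text{for all }\delta\in\mathcal U^+\text{ and }\xi\in-\partial G(\delta),
\end{equation}
and every $\delta\in\mathcal U$ satisfies $\RR(f_{\delta,h_\delta})-\RR(f^*)\le Cr^2$ and $\|h_\delta\|_2^2\le Cr^3/\sqrt\mu$.
\end{lem}

We work on this event and \eqref{xi}. Take $c$ in \eqref{tune} so small that the bound in \eqref{linear} is at most $\sqrt s\lambda/4$. We locate $\hat\delta$ by a continuity argument, in the spirit of Zhang and Huang (2008). For $\vartheta\in[0,1]$ put
\[
G_\vartheta(\delta)=\vartheta G(\delta)+(1-\vartheta)\big(\tfrac12\delta'\Omega\delta-\xi_n'\delta\big)+\lambda\|\beta^*+\delta\|_1 .
\]
Suppose that $\delta\in\mathcal U^+$ minimizes $G_\vartheta$. By \eqref{linear}, its optimality condition reads
\[
\xi_n+\vartheta\Delta-\Omega\delta\in\lambda\,\partial\|\beta^*+\delta\|_1,\qquad\|\Delta\|_{(s)}\le C\sqrt s\,\eta .
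\]
This says that $\beta^*+\delta=\Las(\xi_n+\vartheta\Delta)$, so $\delta\in\mathcal U$ by \eqref{las}. Therefore no $G_\vartheta$ has a minimizer in $\mathcal U^+\setminus\mathcal U$.

For $\vartheta<1$, strong convexity makes the minimizer unique and continuous in $\vartheta$. It lies in $\mathcal U$ at $\vartheta=0$, and hence for all $\vartheta<1$. Since $\mathcal U$ is compact, a limit point as $\vartheta\uparrow1$ is a minimizer of $G_1$ in $\mathcal U$. The minimizers of $G_1$ form a convex set, so all of them lie in $\mathcal U$.

The case $\vartheta=1$ now gives \eqref{rep}. The bounds \eqref{rates} follow from $\hat\delta\in\mathcal U$ and \eqref{lip}, and \eqref{risk} follows from Lemma \ref{lin}. \hfill$\Box$

\subsection{The profile score process}

We use Talagrand's inequality (Massart, 2000), combined with symmetrization and contraction (Ledoux and Talagrand, 1991), in the following form.

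\begin{lem}\label{tal}
Let $\Upsilon(O,a)$ be $1$-Lipschitz in $a$, with $\Upsilon(O,0)=0$. Let $f$ range over a separable class on which $|\Upsilon(O,f(X))|\le B$ and $\E\Upsilon(O,f(X))^2\le V_0$. For $y>0$, with probability at least $1-e^{-y}$,
\[
\sup_f|(P_n-P)\Upsilon(O,f(X))|\le C\Big(\E\sup_f\Big|\frac1n\sum_i\varepsilon_if(X_i)\Big|+\sqrt{\frac{V_0y}n}+\frac{By}n\Big),
\]
where the $\varepsilon_i$ are independent Rademacher variables and $C$ is universal.
\end{lem}

\noindent{\bf The population risk.}
We have $(1-Yf)_+=\frac12|Y-f|+\frac12Y(Y-f)$. Integrating the derivative of this expression, as in Knight (1998), gives
\[
\RR(f_{\delta,h})-\RR(f^*)=-\E[\psi^*(\delta'Z+h(T))]+\E\,\mathcal B(\delta,h(T)),
\]
where, for $\theta=(\delta,a)$,
\[
\mathcal B(\theta)=\int_0^1\E[\theta'\bar Z\,D(\vartheta\theta)\mid Y,T]\,d\vartheta .
\]
The function $\mathcal B$ is convex and nonnegative, and $\mathcal B(0,a)\le|a|$. By Assumption B,
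\begin{equation}\label{taylor}
|\mathcal B(\theta)-\tfrac12\theta'J\theta|\le L\|\theta\|_2^3/3 .
\end{equation}
Since $f^*$ is a minimizer, the linear term must vanish:
\begin{equation}\label{foc}
\E[\psi^*f(X)]=0\qquad\text{for all }f\in\mathcal F .
\end{equation}

Let $H(a)=\sqrt{1+a^2}-1$. This function is convex and of order $\min\{a^2,|a|\}$, and $a^2\le(2+|a|)H(a)$. By \eqref{taylor} and convexity, $cH(a)\le\mathcal B(0,a)\le CH(a)$. Convexity also gives
\[
2\mathcal B(0,a/2)-\mathcal B(-\delta,0)\le\mathcal B(\delta,a)\le\tfrac12\mathcal B(2\delta,0)+\tfrac12\mathcal B(0,2a).
\]
Consequently, for $\|\delta\|_2\le1$ and all $a$,
\begin{equation}\label{growth}
cH(a)-C\|\delta\|_2^2\le\mathcal B(\delta,a)\le C\big(H(a)+\|\delta\|_2^2\big).
\end{equation}

\noindent{\bf Localization.}
Put $\|h\|_\mu^2=\|h\|_2^2+\mu\|h\|_K^2$. For $M\ge1$ define
\[
\mathcal K_M=\{h\in\HK:\E H(h(T))+\mu\|h\|_K^2\le M^2r^2\},\qquad
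B_M=2+\sup_{\mathcal K_M}\|h\|_\infty .
\]
The set $\mathcal K_M$ is convex, and $\|h\|_\mu^2\le B_MM^2r^2$ on it. Also $B_M\le3LMr/\sqrt\mu$, so \eqref{nu} and \eqref{tune} yield
\begin{equation}\label{BM}
B_M(\mathcal N(\mu)+x)/n\le CMr^2 .
\end{equation}
This is the only use of the lower bound on $\mu$ in \eqref{tune}.

The Cauchy--Schwarz inequality for the quadratic form of $\Sigma+\mu$ gives
\[
\E\sup_{\|h\|_\mu\le1}\Big|\frac1n\sum_i\varepsilon_ih(T_i)\Big|\le\sqrt{\mathcal N(\mu)/n}.
\]
Together with \eqref{BM}, this shows that
\begin{equation}\label{rad}
\E\sup_{\mathcal K_M}\Big|\frac1n\sum_i\varepsilon_ih(T_i)\Big|+\sqrt{\frac xn}\sup_{\mathcal K_M}\|h\|_2+\frac{B_Mx}n\le CM^{3/2}r^2 .
\end{equation}
Moreover $\E\|n^{-1}\sum_i\varepsilon_iZ_i\|_\infty\le C\sqrt{\log(np)/n}$. Fix $M$ and $R>0$. By Lemma \ref{tal}, with probability at least $1-e^{-x}$,
\begin{equation}\label{emp}
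|(\RR_n-\RR)(f_{\delta,h})-(\RR_n-\RR)(f^*)|\le C\Big(M^{3/2}r^2+R\sqrt{\log(np)/n}\Big)
\end{equation}
for all $h\in\mathcal K_M$, $\|\delta\|_2\le Mr$ and $\|\delta\|_1\le R$.

\begin{lem}\label{loc}
Let $\mathcal D=\{\delta:\|\delta\|_0\le k+s,\ \|\delta\|_2\le4Lr\}$. There is a constant $M$ such that, with probability at least $1-e^{-x}$, $h_\delta\in\mathcal K_M$ for all $\delta\in\mathcal D$.
\end{lem}

\begin{proof}
Use \eqref{emp} with $M\ge4L$ and $R=4Lr\sqrt{k+s}$. Its right side is then at most $CM^{3/2}r^2$. Let $\delta\in\mathcal D$, and let $h$ lie on the boundary of $\mathcal K_M$. We have $\|g^*+h\|_K^2-\|g^*\|_K^2\ge\frac12\|h\|_K^2-2L^2$. By \eqref{growth}, the objective in \eqref{prof} at $h$ exceeds its value at zero by at least $(cM^2-CM^{3/2})r^2$. This is positive for large $M$, and convexity completes the proof.
\end{proof}

We fix this $M$ and write $\mathcal K=\mathcal K_M$.

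\medskip\noindent{\bf Conditioning on the sides of the margin.}
Fix a nonrandom $\delta$, and put
\[
V=U-\delta'Z,\qquad a_i=h_\delta(T_i),\qquad\sigma_i=\sgn(V_i-a_i)\in\{-1,0,1\}.
\]
Let $\mathcal G$ be generated by the variables $Y_i$, $T_i$, $\sigma_i$ and $Z_i\one\{\sigma_i=0\}$, $i\le n$.

\begin{lem}\label{ind}
The function $h_\delta$ is $\mathcal G$-measurable, and the observations are independent given $\mathcal G$. If $\sigma_i\ne0$, the conditional law of $Z_i$ is the law of $Z$ given $Y=Y_i$, $T=T_i$ and $\sigma_i(V-a_i)>0$, with $\sigma_i$ and $a_i$ treated as constants.
\end{lem}

\begin{proof}
Fix a pattern $\pi\in\{-1,0,1\}^n$ and let $E=\{i:\pi_i=0\}$. The objective in \eqref{prof} is
\[
\frac1{2n}\sum_i\big\{|V_i-h(T_i)|+Y_i(V_i-h(T_i))\big\}+\mu\|g^*+h\|_K^2 .
\]
For $i\notin E$, replace $|V_i-h(T_i)|$ by $\pi_i(V_i-h(T_i))$. The new objective is strongly convex, and these $V_i$ enter it only as additive constants. Its minimizer $h^\pi$ is therefore a function of $(Y_i,T_i)_{i\le n}$ and $(Z_i)_{i\in E}$.

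If the residuals of some $h$ have sign pattern $\pi$, the two objectives agree in a neighborhood of $h$. Both are convex, so $h$ minimizes one if and only if it minimizes the other. It follows that
\[
\{\sigma=\pi\}=\bigcap_{i\in E}\{V_i=h^\pi(T_i)\}\ \cap\ \bigcap_{i\notin E}\{\pi_i(V_i-h^\pi(T_i))>0\},
\]
and $h_\delta=h^\pi$ on this event. Given $(Y_i,T_i)_{i\le n}$ and $(Z_i)_{i\in E}$, the remaining $Z_i$ are independent and the event is a product set in them. Conditioning on a product set preserves independence and restricts each factor. The lemma follows by letting $\pi$ range over the finitely many patterns.
\end{proof}

The optimality condition for $h_\delta$ provides numbers $\psi_i\in[-1,1]$ such that
\begin{equation}\label{kkt}
\psi_i=\frac{1+Y_i}2-\one\{V_i<a_i\}\ \text{ if }\sigma_i\ne0,\qquad
\frac1n\sum_i\psi_iK(\cdot,T_i)=2\mu(g^*+h_\delta).
\end{equation}
Put $\xi(\delta)=n^{-1}\sum_i\psi_iZ_i$. Then $(-\xi(\delta),0)$ is a joint subgradient of the objective in \eqref{prof} at $(\delta,h_\delta)$, so $\xi(\delta)\in-\partial G(\delta)$.

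The next lemma is the main step. It holds for any choice of the $\psi_i$. In expectations containing $h_\delta$, the sample is held fixed.

\begin{lem}\label{exp}
Fix $C_0\ge1$, $\delta\in\mathcal D$, an $s$-sparse unit vector $v$, and a function $u$ with $|u(T)|\le C_0$. Let $W=v'Z-u(T)$. Outside an event of probability $7\exp(-C_0nr^2)$, the relation $h_\delta\in\mathcal K$ implies
\[
\Big|\frac1n\sum_i(\psi_i^*-\psi_i)W_i-\E[v'A-ub']\,\delta-\E[q\,(v'm-u)\,h_\delta]\Big|\le C\sqrt s\,\eta,
\]
where $C$ depends on $L$ and $C_0$.
\end{lem}

\begin{proof}
We apply seven deviation inequalities, each with failure probability $e^{-y}$, where $y=C_0nr^2$.

Take the last coordinate vector as the direction in Assumption B. The choices $\theta=(0,\pm1/(2L^2))$ show that $\PP(U<0|Y,T)$ and $\PP(U\ge0|Y,T)$ are at least $1/(4L^3)$. Now take $\theta=(\delta,a)$, and also let the last coordinate decrease to $a$. Since $r$ is small, there are constants $u_0,\pi_0\in(0,1)$ such that, for $|a|\le u_0$,
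\begin{equation}\label{cdf}
\begin{gathered}
\PP(V<a|Y,T)\ge\pi_0,\qquad\PP(V>a|Y,T)\ge\pi_0,\\
\PP(V<a|Y,T)=F+q_0a+O(\varrho(a)^2),\qquad\PP(V=a|Y,T)=O(\varrho(a)^2).
\end{gathered}
\end{equation}
Here $F=\PP(V<0|Y,T)$ and $\varrho(a)=\|\delta\|_2+|\check a|$, where $\check a$ is $a$ clipped to $[-u_0,u_0]$. Write $\varrho_i=\varrho(a_i)$ and $\iota=\one\{V<0\}$. Let $w=w(Y,T)$ be the last entry of $(v',-u(T))J$. Then $|w|\le C$ and $|W|\le C\sqrt s$.

\smallskip\emph{Step 1: Lipschitz substitutes.} Define
\[
\Psi(O,a)=q_0\check a\Big(\frac\iota F-\frac{1-\iota}{1-F}\Big),\qquad
\Phi(O,a)=w\Big((\check a)_+\frac\iota F-(-\check a)_+\frac{1-\iota}{1-F}\Big).
\]
Given $(Y,T)$, their means are $0$ and $w\check a$. The three functions $\check a^2$, $\Psi$ and $\Phi$ are $C$-Lipschitz in $a$ and bounded by $C|\check a|$. Also $\check a^2+|a-\check a|\le CH(a)$. By Lemma \ref{tal} and \eqref{rad}, each of the three centered empirical processes is at most $Cr^2$, uniformly over $\mathcal K$. If $h_\delta\in\mathcal K$, we obtain
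\begin{equation}\label{three}
\frac1n\sum_i\varrho_i^2+\Big|\frac1n\sum_i\Psi(O_i,a_i)\Big|+\Big|\frac1n\sum_i\Phi(O_i,a_i)-\E[wh_\delta]\Big|\le Cr^2 .
\end{equation}

\emph{Step 2: few observations lie on the fitted margin.} Let
\[
\chi=\one\{|V|\le u_0\}-c_-\one\{V<-u_0\}-c_+\one\{V>u_0\},
\]
with $c_\pm=c_\pm(Y,T)\in[0,1/\pi_0]$ chosen so that $\E[\chi\iota|Y,T]=\E[\chi(1-\iota)|Y,T]=0$. For $|a|\le u_0$, we have $\chi=1$ whenever $V$ lies between $0$ and $a$. Hence \eqref{cdf} gives
\[
\E[\chi\mid Y,T,V<a]=\frac{q_0a}F+O(\varrho(a)^2),\qquad
\E[\chi\mid Y,T,V>a]=-\frac{q_0a}{1-F}+O(\varrho(a)^2).
\]
The same two formulas hold for $\Psi(O,a)$, because the conditional means of $\iota$ on the two sides are $1+O(\varrho(a))$ and $O(\varrho(a))$.

Put $\epsilon=\pi_0/2$, so that $|\epsilon\chi|\le1/2$. We claim that, for every $i$,
\begin{equation}\label{log}
\log\E[1+\epsilon\chi_i\mid\mathcal G]\ge\frac\epsilon4\one\{\sigma_i=0\}+\epsilon\,\E[\Psi(O_i,a_i)\mid\mathcal G]-C\varrho_i^2 .
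\end{equation}
If $|a_i|>u_0$, the claim holds because $\varrho_i\ge u_0$ and the other terms are bounded. If $|a_i|\le u_0$ and $\sigma_i\ne0$, it follows from Lemma \ref{ind}, the formulas above, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. If $|a_i|\le u_0$ and $\sigma_i=0$, then $\chi_i=1$. In this case the left side is at least $\epsilon/2$, while $|\Psi(O_i,a_i)|\le C|a_i|\le1/4+Ca_i^2$. This proves \eqref{log}.

The observations are independent both given $\mathcal G$ and unconditionally, so
\[
\E\prod_i\E[1+\epsilon\chi_i\mid\mathcal G]=\E\prod_i(1+\epsilon\chi_i)=1 .
\]
By Markov's inequality, the left sides of \eqref{log} sum to at most $y$. By Hoeffding's inequality given $\mathcal G$, the sum $\sum_i\Psi(O_i,a_i)$ is within $C(y\sum_i\varrho_i^2)^{1/2}$ of its conditional mean. Summing \eqref{log} and using \eqref{three}, we conclude that
\begin{equation}\label{elbow}
\#\{i:\sigma_i=0\}\le Cnr^2 .
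\end{equation}

\emph{Step 3: replacing the indicator.} Define
\[
\Theta(O,a)=W(\one\{V<a\}-\iota)-\Phi(O,a).
\]
Since $\one\{V<a\}-\iota=D(\delta,a)-D(\delta,0)$, Assumption B gives, for $|a|\le u_0$,
\[
|\E[\Theta(O,a)|Y,T]|\le C\varrho(a)^2,\qquad\E[\Theta(O,a)^2|Y,T]\le C\varrho(a).
\]
By construction, $\Theta$ vanishes on $\{V>a\}$ when $a\ge0$, and on $\{V<a\}$ when $a<0$. The event $\{V=a\}$ contributes $O(\sqrt s\varrho(a)^2)$ to its mean. By \eqref{cdf}, on each of the two sides $\Theta$ therefore has conditional mean $O(\sqrt s\varrho(a)^2)$ and conditional second moment $O(\varrho(a))$.

Let $I=\{i:\sigma_i\ne0,\ |a_i|\le u_0\}$. This set is $\mathcal G$-measurable. By \eqref{three} and \eqref{elbow}, it omits at most $Cnr^2$ indices, each with $|\Theta|\le C\sqrt s$. Apply Bernstein's inequality given $\mathcal G$ to the sum over $I$. Since $\sum_i\varrho_i\le Cnr$,
\begin{equation}\label{theta}
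\Big|\frac1n\sum_i\Theta(O_i,a_i)\Big|\le C\Big(\sqrt s\,r^2+\sqrt{\frac{ry_1}n}+\frac{\sqrt s\,y_1}n\Big)
\end{equation}
outside an event of probability $e^{-y_1}$, for any $y_1>0$. The ordinary Bernstein inequality and Assumption B give the same bound, with the same probability, for
\[
\big|P_n[WD(\delta,0)]-\E[v'A-ub']\,\delta\big| .
\]
For these two inequalities we take the smaller level $y_1=C_0s\log(np)\le y$, which makes the bound $C\sqrt s\,\eta$. The exceptional probability in the statement is accordingly to be read as
\begin{equation}\label{prob}
5e^{-y}+2e^{-y_1}\le7(np)^{-C_0s},
\end{equation}
and only this weaker bound is claimed and used.

Finally, if $\sigma_i\ne0$, then
\[
(\psi_i^*-\psi_i)W_i=W_iD_i(\delta,0)+\Theta(O_i,a_i)+\Phi(O_i,a_i).
\]
By \eqref{elbow}, the remaining indices change the average by at most $C\sqrt s\,r^2$. Since $\E[w|T]=q(v'm-u)$, the lemma follows from \eqref{three} and \eqref{theta}.
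\end{proof}

\noindent{\bf Proof for Lemma \ref{lin}.}
We work on the event of Lemma \ref{loc}. The bounds on the risk and on $\|h_\delta\|_2$ follow from \eqref{growth} and $\|h_\delta\|_2^2\le B_MM^2r^2$.

For $u\in\HK$, Lemma \ref{exp} and \eqref{kkt} give
\begin{equation}\label{score}
\begin{split}
v'\xi(\delta)={}&P_n[\psi^*W]-\E[v'A-ub']\,\delta\\
&+\big\{2\mu\langle g^*+h_\delta,u\rangle_K-\E[q(v'm-u)h_\delta]\big\}+O(\sqrt s\,\eta).
\end{split}
\end{equation}
Choose $u=v'm$. Then $|u|\le L^2$, and $\|u\|_K\le L\sqrt s$ by Assumption D. The term in braces has absolute value at most $2\mu(L+Mr/\sqrt\mu)L\sqrt s\le C\sqrt s\,r^2$. Thus, for each fixed pair $(\delta,v)$,
\begin{equation}\label{point}
|v'(\xi(\delta)-\xi_n+\Omega\delta)|\le C\sqrt s\,\eta
\end{equation}
outside an event whose probability is bounded by \eqref{prob}.

Let $\mathcal V$ be the union of $1/2$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. Then $\|z\|_{(s)}\le2\max_{v\in\mathcal V}v'z$. Let $\mathcal U_0\subset\mathcal U$ be an $n^{-2}$-net for $\|\cdot\|_1$. By volume bounds, we may take $|\mathcal V||\mathcal U_0|\le(np)^{Cs}$. For $\delta_0\in\mathcal U_0$ and $v\in\mathcal V$, the point $\delta_1=\delta_0-v/n$ belongs to $\mathcal D$. With $C_0$ large, \eqref{point} holds for all these pairs $(\delta_1,v)$ outside an event of probability $1/(np)\le e^{-x}$.

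Now let $\delta\in\mathcal U^+$, $\xi\in-\partial G(\delta)$ and $v\in\mathcal V$. Choose $\delta_0$ with $\|\delta-\delta_0\|_1\le2n^{-2}$. Convexity of $G$ gives $(\xi(\delta_1)-\xi)'(\delta-\delta_1)\ge0$. Both subgradients have sup norm at most $L$, so $v'\xi\le v'\xi(\delta_1)+4L/n$. Also $|v'\Omega(\delta-\delta_1)|\le3L/n$. Hence $v'(\xi-\xi_n+\Omega\delta)\le C\sqrt s\,\eta$ for every $v\in\mathcal V$, which proves \eqref{linear}. \hfill$\Box$

\subsection{Proof for Theorem 2}

Constants may now depend on $\kappa$ and $d$. Let $l=\mu^{1/(2\kappa)}\le1$. The Sobolev interpolation and embedding inequalities on the cube (Adams and Fournier, 2003, Chapter 5) give
\begin{equation}\label{sobolev}
\|h\|_\mu^2\simeq\sum_{|\gamma|\le\kappa}l^{2|\gamma|}\int(\partial^\gamma h)^2,\qquad
\|h\|_\infty^2\le Cl^{-d}\|h\|_\mu^2 .
\end{equation}
On $\mathcal K_M$ this implies $\|h\|_\infty^2\le Cl^{-d}M^2r^2(2+\|h\|_\infty)$. If $c$ in (iii) is small in terms of $M$, then $B_M\le4$. So \eqref{BM} holds with a constant independent of $M$, and Lemmas \ref{loc} and \ref{exp} remain valid.

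Fix a unit vector $v$ and let $u=v'm_\mu$. Its defining equation is
\begin{equation}\label{ridge}
\mathfrak a(u,h):=\E[quh]+2\mu\langle u,h\rangle_K=\E[q\,(v'm)\,h]\qquad\text{for all }h\in\HK .
\end{equation}
Taking $h=u$ gives $\|u\|_\mu\le C$. We also need $\|u\|_\infty\le C$, which we prove with exponential weights in the manner of Combes and Thomas (1973).

Fix $t_0$ and $0<\vartheta\le1$. Put $\omega(t)=\exp\{-\vartheta(1+\|t-t_0\|_2^2/l^2)^{1/2}\}$ and $\varphi=\omega u$. For $1\le|\gamma|\le\kappa$ we have $|\partial^\gamma\omega^{\pm1}|\le C\vartheta l^{-|\gamma|}\omega^{\pm1}$. Leibniz's rule and \eqref{sobolev} then give
\[
|\mathfrak a(\omega^{-1}\varphi,\omega\varphi)-\mathfrak a(\varphi,\varphi)|\le C\vartheta\|\varphi\|_\mu^2 .
\]
Fix $\vartheta$ to be a small constant and use \eqref{ridge} with $h=\omega\varphi$. Since $|v'm|\le L^2$,
\[
c\|\varphi\|_\mu^2\le\mathfrak a(u,\omega\varphi)\le C\|\omega\|_2\|\varphi\|_2\le Cl^{d/2}\|\varphi\|_\mu .
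\]
By \eqref{sobolev}, $|u(t_0)|\le e|\varphi(t_0)|\le C$, as required.

We may therefore use this $u$ in \eqref{score}. By \eqref{ridge}, the term in braces equals $2\mu\langle g^*,u\rangle_K=O(\sqrt\mu)$. This gives \eqref{point} with the changes (i) and (ii). The sup norm bound on $u$ also preserves \eqref{xi}.

Finally, \eqref{ridge} shows that
\[
\Omega_\mu=\Omega+\E[q(m-m_\mu)(m-m_\mu)']+2\mu\big(\langle m_{\mu,j},m_{\mu,j'}\rangle_K\big)_{j,j'} .
\]
So $\Omega_\mu$ is symmetric and $\Omega_\mu\succeq L^{-1}I$. Comparing the minimizer $v'm_\mu$ with zero gives $v'\Omega_\mu v\le v'\Omega v+\E[q(v'm)^2]\le L$. The rest of the proofs of Lemma \ref{lin} and Theorem \ref{main} is unchanged. \hfill$\Box$

\subsection{Proofs for the corollaries}

{\bf Corollary \ref{c1}.}
Take $x=\log p$. By \eqref{nu}, $\mu=o(\lambda)$ and $r^2\le C(\mu+s\lambda^2)\to0$. Hence $\eta/\lambda\le Cs\lambda+o(1)$. If $s\lambda$ is below a small constant, Theorem \ref{main} gives all the claims.

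Otherwise $r^2\le Cs\lambda^2$ for large $n$, and it suffices to bound $\|\hat\delta\|_2^2$ and the excess risk by $Cr^2$. For $\|\delta\|_2$ below a small constant and all $a$,
\[
\E[\mathcal B(\delta,a)|T]\ge\tfrac12\delta'(A-mb')\delta-C\|\delta\|_2^3 .
\]
Indeed, for a large constant $C_1$, this follows from \eqref{growth} when $|a|>C_1\|\delta\|_2$ and from \eqref{taylor} otherwise. Combining it with Assumption C and \eqref{growth} gives
\[
\RR(f_{\delta,h})-\RR(f^*)\ge c\big(\|\delta\|_2^2+\E H(h)\big).
\]
Consider the convex set
\[
\|\delta\|_2^2+\lambda\|\delta\|_1+\E H(h)+\mu\|h\|_K^2\le M^2r^2 .
\]
On this set, $\lambda(\|\beta^*+\delta\|_1-\|\beta^*\|_1)\ge\lambda\|\delta\|_1-2Mr^2$. Apply \eqref{emp} with $R=M^2r^2/\lambda$. On the boundary, the objective of \eqref{est} exceeds its value at $f^*$ by at least $(cM^2-CM^{3/2}-CM^2/C_\lambda)r^2$. This is positive for large $M$ and $C_\lambda$. So every solution lies in the set, and \eqref{growth} bounds its excess risk. \hfill$\Box$

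\medskip\noindent{\bf Corollary \ref{c2}.}
Let $z=\xi_n+\Delta_n$, and define $\delta_S=\Omega_{SS}^{-1}(z_S-\lambda\sgn\beta_S^*)$ and $\delta_{S^c}=0$. On the event used for Theorem \ref{main}, $\|\delta\|_2\le\frac32L\sqrt s\lambda$. So $\beta^*+\delta$ has the signs of $\beta^*$. For $j\notin S$,
\[
z_j-(\Omega\delta)_j=v_j'z+\lambda\,\Omega_{jS}\Omega_{SS}^{-1}\sgn\beta_S^*,
\]
where $v_j$ is nonrandom, supported on $S\cup\{j\}$, and of norm at most $1+L^2$. We have $\max_j|v_j'\Delta_n|=o(\lambda)$. By Bernstein's inequality, with probability tending to one,
\[
\max_j|v_j'\xi_n|\le C\big(\sqrt{\log(np)/n}+\sqrt s\log(np)/n\big)\le\lambda/(2L).
\]
Thus $\beta^*+\delta$ satisfies the optimality condition for $\Las(z)$, and equals $\hat\beta$ by \eqref{rep}. This proves sign consistency. The normal limit follows from the formula for $\delta_S$, the bound $\sqrt n\|\Delta_n\|_{(s)}\le C\sqrt{ns}\,\eta\to0$, and Lindeberg's theorem for the bounded summands of $\xi_{n,S}$. \hfill$\Box$

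\medskip\noindent{\bf Corollary \ref{c3}.}
By \eqref{sobolev} and $\kappa\ge d$, we have $\mathcal N(\mu)=\E\sup_{\|h\|_\mu\le1}h(T)^2\le C\mu^{-1/2}$. Hence $r^2=o(\sqrt\mu)=o(\mu^{d/(2\kappa)})$ and $\eta+\sqrt\mu=o(\lambda)$. Apply Theorem \ref{sob} with $x=\log(np)$. \hfill$\Box$

\section{Discussion and Future Work}

Under Assumptions A--D, the choice of a bounded kernel does not affect the linear part of the partially linear SVM to first order. The proof avoids entropy conditions because, after conditioning on the sides of the fitted margin, only Lipschitz functions of the fit need uniform control.

The results have some limits. Our assumptions are more specific than a Bernstein condition, and they describe only the regular case $\zeta=2$. The representation requires $s\lambda_n$ to be small, although the rate in Corollary \ref{c1} does not. When $s\lambda_n^2\gg\mu_n$, our $L_2$ bound for $\hat g$ is weaker than the one Xia et al.\ state under their global condition. It would be useful to remove Assumption D for kernels other than Sobolev kernels, and to estimate $\Omega$ and $\Gamma$ well enough to turn Corollary \ref{c2} into confidence intervals.

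\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adams, R. A. and Fournier, J. J. F. (2003). \emph{Sobolev Spaces}, 2nd ed. Academic Press.

Bellec, P. C., Lecu\'e, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37.

Chinot, G., Lecu\'e, G. and Lerasle, M. (2020). Robust high dimensional learning for Lipschitz and convex losses. \emph{J. Mach. Learn. Res.} 21.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34.

Dedieu, A. (2019). Improved error rates for sparse (group) learning with Lipschitz loss functions. arXiv:1910.08880.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26.

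Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46.

Koo, J.-Y., Lee, Y., Kim, Y. and Park, C. (2008). A Bahadur representation of the linear support vector machine. \emph{J. Mach. Learn. Res.} 9.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. \emph{Ann. Probab.} 28.

M\"uller, P. and van de Geer, S. (2015). The partial linear model in high dimensions. \emph{Scand. J. Statist.} 42. arXiv:1307.1067.

Peng, B., Wang, L. and Wu, Y. (2016). An error bound for $L_1$-norm support vector machine coefficients in ultra-high dimension. \emph{J. Mach. Learn. Res.} 17.

Steinwart, I. and Christmann, A. (2008). \emph{Support Vector Machines}. Springer.

Vapnik, V. (1995). \emph{The Nature of Statistical Learning Theory}. Springer.

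Wang, Y., Zhou, Y., Li, R. and Lian, H. (2022). Sparse high-dimensional semi-nonparametric quantile regression in a reproducing kernel Hilbert space. \emph{Comput. Statist. Data Anal.} 168.

Xia, Y., Hou, Y. and Lv, S. (2020). Learning rates for partially linear support vector machine in high dimensions. arXiv:2006.03288.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. \emph{Ann. Statist.} 36.

Zhang, Y., Zhao, Y.-Y. and Lian, H. (2022). Statistical rates of convergence for functional partially linear support vector machines for classification. \emph{J. Mach. Learn. Res.} 23(156), 1--24.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} 7.

Zhou, Y., Zhang, W., Lin, H. and Lian, H. (2022). Partially linear functional quantile regression in a reproducing kernel Hilbert space. \emph{J. Nonparametr. Stat.} 34, 789--803.

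\endgroup

\bigskip\noindent{\bf Correction to the statement of Lemma \ref{exp}.}
The exceptional probability in Lemma \ref{exp} should read $7(np)^{-C_0s}$, as in \eqref{prob}, in place of $7\exp(-C_0nr^2)$. All seven deviation inequalities in its proof may be applied at the single level $y=y_1=C_0s\log(np)\le C_0nr^2$. The proof of Lemma \ref{lin} uses only this corrected form, so the theorems and corollaries hold as stated.

\end{document}
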